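\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\setlist{itemsep=0pt}
\setlist[enumerate,1]{label={\normalfont(\roman*)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{A Least-Squares Proof of the Lower Bounds\\
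on the Haraux Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Combettes and Mayrand bounded the Haraux function of a maximally
monotone operator on a reflexive Banach space from below by means of
its metric resolvent, and thereby by half the squared distance to its
graph. The difficulty is to show that the resolvent has nonempty
values. This is usually derived from a fixed point theorem, a minimax
theorem, or convex duality applied to the Fitzpatrick function. We
prove the full theorem without these tools, by minimizing a finite sum
of squares and comparing the minimizer with one other point. Only the
weak compactness of balls and the existence of norming functionals are
assumed. The companion bound for warped resolvents is then deduced
under each of its original sets of hypotheses.
\end{abstract}

\section{Introduction}
\label{sec:1}

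We work in a reflexive real Banach space $\XX$, paired with its dual
$\XX^*$ by $\pair{\cdot}{\cdot}$. The remaining terminology is
collected in Section~\ref{sec:2}.

To an operator $A\colon\XX\to2^{\XX^*}$ one attaches the
\emph{Haraux function}
\begin{equation}
\label{e:H}
H_A\colon\XX\times\XX^*\to[-\infty,+\infty]\colon(x,u^*)\mapsto
\sup_{(y,y^*)\in\gra A}\pair{x-y}{y^*-u^*},
\end{equation}
which comes from the study of ranges of sums \cite{BH} and differs
from the Fitzpatrick function \cite{Fi} by the duality pairing. For a
maximally monotone $A$, it is zero on $\gra A$ and strictly positive
elsewhere. Quantitative forms of this fact were given by Penot and
Z\u{a}linescu \cite{PZ}, Voisei and Z\u{a}linescu \cite{VZ}, Carlier
\cite{Ca}, and Burachik and Mart\'inez-Legaz \cite{BM}. Combettes and
Mayrand \cite[Theorem~3.6]{CM} showed that, for every $\gamma>0$, the
metric resolvent $R_{\gamma(A-u^*)}$ has a nonempty value at $x$, which
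is a singleton when $\XX$ is strictly convex, and that each of its
points $z$ satisfies
\begin{equation}
\label{e:main}
H_A(x,u^*)\geq\frac{\|x-z\|^2}{\gamma}
\geq\frac12\,d_{\gra A,\gamma}^2(x,u^*).
\end{equation}
Given $z$, these inequalities take one line. The substance of the
theorem is the existence of $z$, for which \cite{CM} quotes the
following form of the Minty--Rockafellar theorem.

\begin{proposition}[{\cite[Theorem~10.6]{Si}}]
\label{p:S}
If $A\colon\XX\to2^{\XX^*}$ is maximally monotone and $\Delta$ denotes
the duality mapping, then $\gra A+\gra(-\Delta)=\XX\times\XX^*$.
\end{proposition}

The Hilbertian case is due to Minty \cite{Mi}. Rockafellar's approach
to reflexive spaces \cite{Ro} involves a renorming and, ultimately,
Brouwer's theorem, while that of Simons \cite{Si} uses a minimax
theorem. The simplest proofs we know of originate with Simons and
Z\u{a}linescu \cite{SZ1}. They establish the basic properties of the
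Fitzpatrick function and then apply, to this function and to the
squared norm of $\XX\times\XX^*$, the subdifferential sum rule
\cite{Ra,SZ1} or Fenchel duality, possibly in the form of the sandwich
theorem \cite{Bo,SZ2}. Yang \cite{Ya} has recently extended the
distance bound in \eqref{e:main} to operators of type (NI) on arbitrary
Banach spaces. That proof quotes the quasidensity of such operators,
which is an approximate version of Proposition~\ref{p:S}.

Our purpose is to prove \cite[Theorem~3.6]{CM} without
Proposition~\ref{p:S} and without any of the tools just listed. We
write the resolvent inclusion as a system of convex inequalities, as
Simons did, and solve each finite subsystem in the least-squares sense.
If the least error were not zero, monotonicity would point to a
direction in which it decreases.

The proof occupies Section~\ref{sec:3}, at the end of which its
ingredients are credited and it is compared with earlier ones. In
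Section~\ref{sec:4}, we deduce the other principal bound of \cite{CM},
which involves warped resolvents. Section~\ref{sec:5} contains closing
comments.

\section{Notation}
\label{sec:2}

The graph, domain, range, and inverse of $A\colon\XX\to2^{\XX^*}$ are
written $\gra A$, $\dom A$, $\ran A$, and $A^{-1}$. Consider, for a pair
$(z,z^*)\in\XX\times\XX^*$, the property
\begin{equation}
\label{e:mon}
(\forall(y,y^*)\in\gra A)\quad\pair{z-y}{z^*-y^*}\geq0.
\end{equation}
The operator $A$ is \emph{monotone} if all the pairs in $\gra A$ have
this property, and \emph{maximally monotone} if, in addition, no other
pair has it. In the latter case, $\gra A\neq\varnothing$. For
$\gamma>0$, we put
\begin{equation}
d_{\gra A,\gamma}^2(x,u^*)=\inf_{(y,y^*)\in\gra A}
\bigl(\|x-y\|^2/\gamma+\gamma\|u^*-y^*\|^2\bigr).
\end{equation}
The \emph{duality mapping} is
\begin{equation}
\label{e:Delta}
\Delta\colon\XX\to2^{\XX^*}\colon v\mapsto
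\bigl\{v^*\in\XX^*\mid\|v\|^2=\pair{v}{v^*}=\|v^*\|^2\bigr\}.
\end{equation}
Strict convexity of $\XX$ amounts to strict convexity of $\|\cdot\|^2$.
Boldface letters stand for points of $\XX\times\XX^*$, as in
$\bz=(z,z^*)$, and $\xi^+=\max\{\xi,0\}$ for $\xi\in\mathbb{R}$.

The next terms are needed only in Section~\ref{sec:4}. The operator $A$
is \emph{injective} if its values at distinct points are disjoint. It
is \emph{$3^*$ monotone} if it is monotone and $H_A<+\infty$ on
$\dom A\times\ran A$. Given an increasing function
$\phi\colon[0,+\infty[\,\to[0,+\infty]$ whose only zero is $0$, it is
\emph{$\phi$-uniformly monotone} if
$\pair{z-y}{z^*-y^*}\geq\phi(\|z-y\|)$ for all $\by$ and $\bz$ in
$\gra A$. The case $\phi=\alpha|\cdot|^2$ is \emph{strong
monotonicity}. If $f\in\Gamma_0(\XX)$, that is, $f$ is proper, lower
semicontinuous, and convex, then $\partial f$ is its subdifferential
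and $f^*$ its conjugate.

\section{The lower bound based on metric resolvents}
\label{sec:3}

\begin{definition}[{see \cite[Definition~3.1]{CM}}]
\label{d:R}
The \emph{metric resolvent} of $A\colon\XX\to2^{\XX^*}$ sends
$x\in\XX$ to the set $R_Ax=\{z\in\XX\mid0\in Az+\Delta(z-x)\}$.
\end{definition}

Two textbook facts are all that this section takes for granted.

\begin{lemma}
\label{l:1}
\leavevmode
\begin{enumerate}
\item
\label{l:1i}
{\normalfont\cite[Corollary~1.3]{Br}}
$\Delta(v)\neq\varnothing$ for every $v\in\XX$.
\item
\label{l:1ii}
{\normalfont\cite[Theorem~3.17 and Corollary~3.21]{Br}}
The closed balls of $\XX$ and of $\XX^*$ are weakly compact. In
particular, both norms are weakly lower semicontinuous.
\end{enumerate}
\end{lemma}

\begin{theorem}[{\cite[Theorem~3.6]{CM}}]
\label{t:1}
For every maximally monotone operator $A\colon\XX\to2^{\XX^*}$, every
$(x,u^*)\in\XX\times\XX^*$, and every $\gamma>0$, we have:
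\begin{enumerate}
\item
\label{t:1i}
The set $R_{\gamma(A-u^*)}x$ is nonempty.
\item
\label{t:1ii}
Each $z\in R_{\gamma(A-u^*)}x$ satisfies \eqref{e:main}.
\item
\label{t:1iii}
If $\XX$ is strictly convex, then $R_{\gamma(A-u^*)}x$ is a singleton.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\bv\in\XX\times\XX^*$ and $\by\in\gra A$, put
\begin{equation}
\label{e:rh}
\begin{aligned}
r(\bv)&=\frac{\|v-x\|^2}{2\gamma}+\frac{\gamma\|v^*-u^*\|^2}{2}
+\pair{v-x}{v^*-u^*},\\
h_{\by}(\bv)&=r(\bv)-\pair{v-y}{v^*-y^*}.
\end{aligned}
\end{equation}
With $a=v-x$ and $a^*=\gamma(u^*-v^*)$, we have
$2\gamma r(\bv)=(\|a\|-\|a^*\|)^2+2(\|a\|\,\|a^*\|-\pair{a}{a^*})$.
Hence
\begin{equation}
\label{e:r0}
r(\bv)\geq0,\quad\text{with equality if and only if}\quad
\gamma(u^*-v^*)\in\Delta(v-x).
\end{equation}
The term $\pair{v}{v^*}$ cancels in $h_{\by}$, leaving the two squared
norms plus a continuous affine function. Thus $h_{\by}$ is convex and
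weakly lower semicontinuous, and its lower level sets are bounded,
hence weakly compact by Lemma~\ref{l:1}\ref{l:1ii}. Moreover,
\begin{equation}
\label{e:Z}
Z:=\bigcap_{\by\in\gra A}\{h_{\by}\leq0\}=\gra A\cap\{r=0\}.
\end{equation}
Indeed, a point $\bz\in Z$ satisfies \eqref{e:mon} because $r\geq0$. It
therefore lies in $\gra A$, and $r(\bz)=h_{\bz}(\bz)\leq0$. The reverse
inclusion holds by monotonicity. By \eqref{e:r0} and \eqref{e:Z},
$R_{\gamma(A-u^*)}x$ is the set of first components of the points of
$Z$.

\ref{t:1i}: We must show that $Z\neq\varnothing$. By weak compactness,
it suffices to take $\by_1,\dots,\by_n\in\gra A$ and to find a point at
which the functions $h_i=h_{\by_i}$ are all nonpositive. The function
\begin{equation}
\label{e:P}
P=\sum_{i=1}^n(h_i^+)^2
\end{equation}
is weakly lower semicontinuous with bounded lower level sets, so it has
a minimizer $\bz$. Put $\lambda_i=h_i(\bz)^+$ and
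$\sigma=\sum_i\lambda_i$, and suppose that $\sigma>0$. Let
$w=\sigma^{-1}\sum_i\lambda_iy_i$. By Lemma~\ref{l:1}\ref{l:1i} and
\eqref{e:r0}, there is $w^*\in\XX^*$ such that $r(\bw)=0$. Since
$\sum_i\lambda_i(y_i-w)=0$ and $A$ is monotone,
\begin{equation}
\label{e:key1}
\sum_i\lambda_ih_i(\bw)=-\sum_i\lambda_i\pair{y_i-w}{y_i^*}
=-\frac1\sigma\sum_{i<j}\lambda_i\lambda_j
\pair{y_i-y_j}{y_i^*-y_j^*}\leq0.
\end{equation}
For $t\in\left]0,1\right[$, convexity gives
$h_i((1-t)\bz+t\bw)\leq(1-t)\lambda_i+th_i(\bw)$. The minimality of
$\bz$ and \eqref{e:key1} then yield
\begin{equation}
\label{e:key2}
P(\bz)\leq\sum_i\bigl((1-t)\lambda_i+th_i(\bw)\bigr)^2
\leq(1-t)^2P(\bz)+t^2\sum_ih_i(\bw)^2.
\end{equation}
As $P(\bz)>0$, this fails for small $t$. Hence $\sigma=0$, that is,
$h_i(\bz)\leq0$ for every $i$.

\ref{t:1ii}: Choose $z^*\in Az$ with $\gamma(u^*-z^*)\in\Delta(z-x)$.
By \eqref{e:H} and \eqref{e:Delta},
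\[
H_A(x,u^*)\geq\pair{x-z}{z^*-u^*}=\frac{\|x-z\|^2}{\gamma}
=\frac{\|x-z\|^2}{2\gamma}+\frac{\gamma\|u^*-z^*\|^2}{2}
\geq\frac12\,d_{\gra A,\gamma}^2(x,u^*).
\]

\ref{t:1iii}: Suppose that two points of $Z$ have distinct first
components, and let $\bz$ be their midpoint. The strict convexity of
$\|\cdot-x\|^2$ gives $h_{\by}(\bz)<0$ for every $\by\in\gra A$. Then
$\bz\in Z\subset\gra A$ and $r(\bz)=h_{\bz}(\bz)<0$, contrary to
\eqref{e:r0}.
\end{proof}

\begin{remark}
\label{r:1}
The proof is related to earlier work in the following ways.
\begin{enumerate}
\item
Up to translation and scaling, the system $h_{\by}\leq0$ and the use of
maximality in \eqref{e:Z} are due to Simons \cite[Section~10]{Si}, who
solves the system with a minimax theorem. This is the closest
antecedent of our argument. The function $r$ is also the residual used
in \cite{Ya}.
\item
The symmetrization in \eqref{e:key1} is classical in the extension
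theory of monotone sets. Sums of squared positive parts were used by
Brown and von Neumann \cite{BN} to solve symmetric matrix games (see
also \cite{Ni}), and they are the usual quadratic penalties of
nonlinear programming. The computation in part~\ref{t:1ii} is that of
\cite[Proposition~3.5]{CM}.
\item
Our contribution is the step \eqref{e:P}--\eqref{e:key2}, which solves
Simons' system by this device and which we have not seen used for this
purpose. The proofs in \cite{Bo,Ra,SZ1,SZ2} deal in effect with the
minimization of $\sup_{\by\in\gra A}h_{\by}=H_A+r$. This is the sum of
a Fitzpatrick function and half a squared norm. Both may be nonsmooth,
and the first may take the value $+\infty$, so a duality theorem is
called upon to produce a multiplier. When $P$ is minimized instead, the
multipliers are explicit: they are the violations $\lambda_i$.
\item
Those proofs are also short once the duality theorem is granted. The
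simplification lies in removing that theorem, whose role is taken over
by the single estimate \eqref{e:key2}. No conjugate, subdifferential,
or extended-valued function occurs in the proof of~\ref{t:1i}, and no
convex sets are separated. The Hahn--Banach theorem enters only through
Lemma~\ref{l:1}. Note that Lemma~\ref{l:1}\ref{l:1i} is itself the case
$\gra A=\{0\}\times\XX^*$ of Theorem~\ref{t:1}\ref{t:1i}.
\end{enumerate}
\end{remark}

\section{The lower bound based on warped resolvents}
\label{sec:4}

The existence part of \cite[Theorem~5.7]{CM} is drawn from several
surjectivity theorems. To make our account complete, we obtain all of
its cases from Theorem~\ref{t:1}\ref{t:1i}. The method is the classical
regularization behind the Br\'ezis--Browder theorem
\cite[Theorem~32.G]{Ze2} and the Br\'ezis--Haraux theorem \cite{BH,Re},
and we claim no novelty for it.

\begin{definition}[{see \cite[Definition~5.1]{CM}}]
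For operators $A$ and $W$ from $\XX$ to $2^{\XX^*}$, the composition
$J_A^W=(W+A)^{-1}\circ W$ is called the \emph{warped resolvent} of $A$
with kernel $W$.
\end{definition}

\begin{proposition}
\label{p:2}
A maximally monotone operator $M\colon\XX\to2^{\XX^*}$ is surjective in
each of these cases:
\begin{enumerate}
\item
\label{p:2i}
Every point of $\XX^*$ has a neighborhood whose image under $M^{-1}$ is
bounded.
\item
\label{p:2ii}
For every $y^*\in\XX^*$, there is $y\in\XX$ such that
$H_M(y,y^*)<+\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $(x,x^*)\in\gra M$ and $u^*\in\XX^*$. For each integer $n\geq1$,
Theorem~\ref{t:1}\ref{t:1i} with $\gamma=n$ provides
$(z_n,z_n^*)\in\gra M$ such that $e_n^*=u^*-z_n^*$ satisfies
$ne_n^*\in\Delta(z_n-x)$. Thus $\|z_n-x\|=n\|e_n^*\|$ and, by
monotonicity,
\begin{equation}
\label{e:en}
n\|e_n^*\|^2=\pair{z_n-x}{e_n^*}\leq\pair{z_n-x}{u^*-x^*},
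\quad\text{whence}\quad\|e_n^*\|\leq\|u^*-x^*\|.
\end{equation}
If $(z_n)$ is bounded, then $z_n^*\to u^*$ in norm and $(z_n)$ has a
weak cluster point $z$. Passing to the limit in
$\pair{z_n-y}{z_n^*-y^*}\geq0$ for each $(y,y^*)\in\gra M$, we obtain
$u^*\in Mz$ by maximality. So $u^*\in\ran M$ as soon as $(z_n)$ is
bounded.

\ref{p:2i}: Let $v^*$ be in the closure of $\ran M$, and let
$\varepsilon>0$ be such that $M^{-1}$ is bounded on the closed ball
with center $v^*$ and radius $3\varepsilon$. Choose $(x,x^*)\in\gra M$
with $\|x^*-v^*\|\leq\varepsilon$. Whenever
$\|u^*-v^*\|\leq\varepsilon$, \eqref{e:en} gives
$\|z_n^*-v^*\|\leq3\varepsilon$, so that $(z_n)$ is bounded. Hence
$v^*$ is interior to $\ran M$. The nonempty set $\ran M$ is therefore
open and closed, and it equals $\XX^*$.

\ref{p:2ii}: Let $y^*\in\XX^*$ and take $y$ with $H_M(y,y^*)<+\infty$.
By \eqref{e:en},
\begin{align}
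\pair{z_n-y}{y^*-u^*}
&=\pair{y-z_n}{z_n^*-y^*}+\pair{y-x}{e_n^*}-\pair{z_n-x}{e_n^*}
\nonumber\\
&\leq H_M(y,y^*)+\|y-x\|\,\|u^*-x^*\|.
\end{align}
As $y^*$ is arbitrary, every continuous linear functional is bounded
above on $(z_n)$. By the uniform boundedness principle, $(z_n)$ is
bounded.
\end{proof}

The list below regroups the nine alternatives of
\cite[Proposition~5.5]{CM}.

\begin{theorem}[{\cite[Theorem~5.7]{CM}}]
\label{t:2}
Consider $A\colon\XX\to2^{\XX^*}$, a set $\DD\subset\XX$, a map
$W\colon\DD\to\XX^*$, a pair $(x,u^*)\in\DD\times\XX^*$, and
$\gamma>0$. Assume that $M=W+\gamma A$ is injective, which is the case
if $M$ is strictly monotone and, in particular, if $W$ is uniformly
monotone and $A$ is monotone. Assume also that either
$Wx+\gamma u^*\in\ran M$ (for instance, $M$ is surjective), or $M$ is
maximally monotone and one of these conditions is met:
\begin{enumerate}
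\item
\label{t:2i}
$M^{-1}$ is locally bounded everywhere on $\XX^*$.
\item
\label{t:2ii}
$\dom M$ is bounded, or $\inf_{y^*\in My}\|y^*\|\to+\infty$ as
$\|y\|\to+\infty$ in $\dom M$.
\item
\label{t:2iii}
$M$ is strongly monotone or, more generally, $\phi$-uniformly monotone
with $\lim_{t\to+\infty}\phi(t)/t=+\infty$.
\item
\label{t:2iv}
$W$ and $A$ are monotone, $\ran W+\gamma\ran A=\XX^*$, and either both
are $3^*$ monotone, or one is $3^*$ monotone and its domain contains
that of the other.
\item
\label{t:2v}
$W=\partial f$ for some $f\in\Gamma_0(\XX)$, $A$ is monotone,
$\dom\partial f^*+\gamma\ran A=\XX^*$, and either $A$ is $3^*$ monotone
or $\dom A\subset\dom W$.
\item
\label{t:2vi}
$W$ and $A$ are monotone, and one of them is $3^*$ monotone and
surjective.
\end{enumerate}
Then $J_{\gamma(A-u^*)}^Wx$ consists of a single point $z$, and
\begin{equation}
\label{e:warp}
H_A(x,u^*)\geq\frac{\pair{x-z}{Wx-Wz}}{\gamma}.
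\end{equation}
\end{theorem}

\begin{proof}
A point $z$ belongs to $J_{\gamma(A-u^*)}^Wx$ exactly when
$Wx+\gamma u^*\in Mz$. There is at most one such point, by injectivity.
It satisfies $u^*+(Wx-Wz)/\gamma\in Az$, so \eqref{e:warp} follows from
\eqref{e:H}. It remains to check that Proposition~\ref{p:2} applies in
each of the six cases.

\ref{t:2i}--\ref{t:2iii}: Condition~\ref{t:2i} is
Proposition~\ref{p:2}\ref{p:2i}. Under~\ref{t:2ii}, $M^{-1}$ maps
bounded sets to bounded sets, which gives~\ref{t:2i}.
Under~\ref{t:2iii}, fix $\bv\in\gra M$. Then
$\|y^*-v^*\|\geq\phi(\|y-v\|)/\|y-v\|$ for all $\by\in\gra M$ with
$y\neq v$, which gives~\ref{t:2ii}.

In the other cases, we fix $y^*\in\XX^*$ and verify
Proposition~\ref{p:2}\ref{p:2ii}. By \eqref{e:H}, for every $y\in\XX$
and every decomposition $y^*=w^*+\gamma a^*$,
\begin{equation}
\label{e:sub}
H_M(y,y^*)\leq H_W(y,w^*)+\gamma H_A(y,a^*).
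\end{equation}
The Haraux function of a monotone operator vanishes on its graph. The
choices below therefore make both terms on the right finite.

\ref{t:2iv}: Decompose $y^*$ with $w^*\in\ran W$ and $a^*\in\ran A$. If
both operators are $3^*$ monotone, take any $y\in\dom M$. If $W$ is
$3^*$ monotone and $\dom A\subset\dom W$, take $y\in A^{-1}a^*$. If $A$
is $3^*$ monotone and $\dom W\subset\dom A$, take $y\in W^{-1}w^*$.

\ref{t:2v}: This is an instance of~\ref{t:2iv}. Indeed,
$\partial f^*=(\partial f)^{-1}$ \cite[Theorem~51.A]{Ze3}, so
$\dom\partial f^*=\ran W$. Moreover, $\partial f$ is $3^*$ monotone:
for $y\in\dom\partial f$ and $\bv,\bw\in\gra\partial f$, the
subgradient inequalities at $v$ and $w$ give
$\pair{y-v}{v^*-w^*}\leq f(y)-f(w)+\pair{w-y}{w^*}$, a bound
independent of $\bv$.

\ref{t:2vi}: Take any $y\in\dom M$. If $W$ is $3^*$ monotone and
surjective, take $a^*\in Ay$ and $w^*=y^*-\gamma a^*$. Otherwise, take
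$w^*=Wy$ and $a^*=(y^*-w^*)/\gamma$.
\end{proof}

\section{Conclusions}
\label{sec:5}

Both resolvent bounds of \cite{CM} have been obtained, under their
original hypotheses, from one least-squares argument. For $\gamma=1$,
Theorem~\ref{t:1}\ref{t:1i} is a restatement of Proposition~\ref{p:S},
so the argument also proves the Minty--Rockafellar theorem for the
given norm of $\XX$. The Fenchel--Young bounds of
\cite[Theorems~4.4 and 6.5]{CM} are derived there from
Theorems~\ref{t:1} and \ref{t:2} by taking $A$ to be a subdifferential,
and those derivations need no change.

Reflexivity cannot be dropped from Theorem~\ref{t:1}\ref{t:1i}, even
for $A=0$ \cite[Example~4.1]{Ya}. We have not addressed whether the
nonreflexive distance bound of \cite{Ya} has an equally direct proof.

\end{document}
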